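\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\begin{document}
\title{Spectral Series Conditional Density Estimators Are Exactly Minimax
Beyond Ellipsoids and in Any Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral series estimator expands a conditional density $f(z|x)$ in the
eigenvectors of a Gram matrix. Izbicki and Lee (2016) showed that it has the
optimal rate on a manifold when unlabeled data are unlimited. We show that if
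the Gram matrix and the shrinkage weights are chosen by a convex program, the
estimator attains the minimax risk \emph{with the exact constant} and with no
unlabeled data. The smoothness class may be cut out by infinitely many
quadratic constraints, a setting in which linear estimators generally lose a
constant or logarithmic factor. The theorem covers Lipschitz classes under
every covariate distribution on a compact doubling subset of a Hilbert space,
and H\"older classes of all orders under every distribution on a cube. For
Lipschitz classes on an unknown manifold we find the constant in closed form.
It depends on the covariates only through their intrinsic dimension and
Zador's quantization functional.
\end{abstract}

\section{Introduction}

When the covariate $x$ is an image or a spectrum, the conditional density
$f(z|x)$ of a scalar response can be estimated well only by exploiting
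low-dimensional structure. Izbicki and Lee (2016) do so by expanding $f$ in
products $\phi_i(z)\psi_j(x)$, where the $\phi_i$ are Fourier functions and the
$\psi_j$ come from a Gram matrix of the covariates. Their main theorem assumes
$\beta$ derivatives in $z$, one derivative in $x$, and covariates on a manifold
of dimension $p$. Up to logarithms, it bounds the squared error by
$n^{-4\beta/\{(p+4)(1+2\beta p)\}}$. With infinitely many unlabeled
covariates, that is, with the covariate distribution $P$ known, the bound
improves to
\begin{equation}\label{eq:rate}
n^{-2\beta/(2\beta+1+\beta p)}.
\end{equation}

Rates are now much better understood. In regression, Green, Balakrishnan and
Tibshirani (2021) obtain optimal in-sample rates from graph Laplacian
eigenvectors, for up to three derivatives on a manifold. Rosa and Rousseau
(2024) reach all H\"older orders up to logarithms. For conditional densities,
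Li, Neykov and Balakrishnan (2022) and Bilodeau, Foster and Roy (2023) study
minimax rates in total variation and Kullback--Leibler loss. Tang, Lin and Yang
(2025) and Tang and Yang (2025) give rates governed by the intrinsic dimension,
again up to logarithms. These results leave open how much a spectral series
estimator loses against the best procedure for the distribution $P$ at hand.

That is a question about exact constants, and the classical theory of these
concerns \emph{ellipsoids}, which are classes given by one quadratic constraint
(Pinsker, 1980). The closest result to ours is due to Efromovich (2007). He
finds the constant for conditional densities in Sobolev and analytic
ellipsoids, with a scalar covariate that has a positive, differentiable
density. A Lipschitz class has one constraint for every pair of points. With
many constraints, linear estimators need not be asymptotically minimax, as
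hyperrectangles already show (Donoho, Liu and MacGibbon, 1990). The general
guarantee in Gaussian models loses a logarithmic factor (Juditsky and
Nemirovski, 2018). A spectral series estimator is linear in the variables
$\phi_i(Z_k)$, so one might expect it to suffer in the same way.

We therefore ask two questions. (i) Can a spectral series estimator be exactly
minimax, among all estimators, over classes that are not ellipsoids? (ii) Can it
do so without unlabeled data, without regularity of $P$, and regardless of the
ambient dimension? Theorems~\ref{thm:main} and~\ref{thm:holder} answer both in
the affirmative, and Theorem~\ref{thm:manifold} replaces (\ref{eq:rate}) by an
explicit asymptotic equality for Lipschitz classes. Under the weaker smoothness
assumption of Izbicki and Lee, Theorem~\ref{thm:sobolev} gives the rate
(\ref{eq:rate}) with no unlabeled data, eigengap or manifold.

There are three reasons why this is possible. (i) The least favorable Gaussian
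prior solves a convex program over covariance matrices, of the kind used by
Juditsky and Nemirovski. Its solution turns out to be diagonal in a single
tensor product basis, so the optimal linear rule \emph{is} a spectral series
estimator. (ii) A conditional density has many Fourier coefficients in $z$, and
each constraint in $x$ sums over all of them. A Gaussian draw therefore
satisfies all the constraints at once, as in the lemma of Johnson and
Lindenstrauss (1984). Scalar regression has no such effect. (iii) Each of these
coefficients carries its own noise. Hence $f$ must be smoothed at a much coarser
scale than the one at which the labeled covariates reveal $P$.

Sec.~\ref{sec:method} defines the estimator and Sec.~\ref{sec:theory} states
the general guarantees. Sec.~\ref{sec:examples} treats H\"older classes and
manifolds, and Sec.~\ref{sec:concl} lists what remains open. All proofs are in
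the appendix.

\section{Methodology}\label{sec:method}

We observe i.i.d.\ pairs $(Z_k,X_k)\in[0,1]\times\cX$, $k\le n$, where
$X_k\sim P$ and $(\cX,d(\cdot,\cdot))$ is a separable metric space. Let
$\phi_{2k-1}(z)=\sqrt2\cos2\pi kz$ and $\phi_{2k}(z)=\sqrt2\sin2\pi kz$, and write
\[
f(z|x)=1+\sum_{i\ge1}\theta_i(x)\phi_i(z).
\]
Fix $\beta,C,Q>0$ and put
\[
N=n+1,\quad a_i=\lceil i/2\rceil^\beta,\quad
I=2\lceil N^{1/(2\beta+1)}\log N\rceil,\quad \varphi(t)=\frac{t}{1+Nt}.
\]

\noindent{\bf Describing smoothness by quadratic constraints.}
Let $\mathcal D$ be a linear space of real functions on $\cX$. Let $\cQ$ be any
family of nonnegative quadratic forms on $\mathcal D$ that contains
$g\mapsto g(x)^2$ for every $x$. For a finite or infinite list
$F=(F^1,F^2,\dots)$ of elements of $\mathcal D$, set
\[
q(F)=\sum_kq(F^k),\qquad \|F\|_*^2=\sup_{q\in\cQ}q(F),\qquad
\|F\|_\nu^2=\int|F|^2d\nu ,
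\]
where $|\cdot|$ is the Euclidean norm. We suppose that $1\in\mathcal D$ and
$\|1\|_*<\infty$. Note that $\|MF\|_*\le\|M\|_{\rm op}\|F\|_*$ for every matrix $M$.

The main example is the \emph{H\"older norm of order $s$}. For $s\le1$, the
space $\mathcal D$ consists of the continuous functions, and the forms are
$g(x)^2$ and $\{g(x)-g(y)\}^2/d(x,y)^{2s}$. For $s>1$ and $\cX=[0,1]^d$, let
$r=\lceil s\rceil-1$ and $\mathcal D=C^r(\cX)$. The forms are then
$\{\partial^\gamma g(x)\}^2$ for $|\gamma|\le r$, and
$\{\partial^\gamma g(x)-\partial^\gamma g(y)\}^2/|x-y|^{2(s-r)}$ for $|\gamma|=r$.

\medskip\noindent{\bf Learning the Gram matrix.}
To estimate $f(\cdot|x)$, append the query to the design by setting $X_N=x$.
Let $\cK$ be the closure of the set of Gram matrices
$[F(X_k)\cdot F(X_l)]_{k,l\le N}$ of finite lists with $\|F\|_*\le C$. Over
positive semidefinite $N\times N$ matrices $G_1,\dots,G_I$, solve
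\begin{equation}\label{eq:program}
\widehat R=\max\Big\{\sum_i\tr\varphi(G_i):\ N\sum_iG_i\in\cK,\ \
\sum_ia_i^2\tr G_i\le Q^2\Big\}.
\end{equation}
The learned Gram matrix is $\widehat K=N\sum_iG_i$. It does not depend on the
responses.

\medskip\noindent{\bf Forming the series.}
Let $\widehat\psi_1,\dots,\widehat\psi_N$ be orthogonal eigenvectors of
$\widehat K$, scaled so that $\sum_k\widehat\psi_j(X_k)^2=N$. By
Lemma~\ref{lem:program} they are eigenvectors of every $G_i$, say with
eigenvalues $\widehat\sigma_{ij}^2$. The estimator is
\begin{equation}\label{eq:est}
\widehat f(z|x)=1+\sum_{i\le I}\sum_{j\le N}w_{ij}\widehat\beta_{ij}\,
\phi_i(z)\widehat\psi_j(x),\qquad
\widehat\beta_{ij}=\frac1N\sum_{k\le n}\phi_i(Z_k)\widehat\psi_j(X_k),
\end{equation}
with weights $w_{ij}=N\varphi(\widehat\sigma_{ij}^2)$.

\medskip\noindent\emph{Remarks.}
\begin{enumerate}
\item Like the estimator of Izbicki and Lee, (\ref{eq:est}) uses one tensor
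product and coefficients that are sample averages. It differs in three ways:
the kernel is learned, weights replace the cutoff in $j$, and the appended query
replaces the Nystr\"om extension. The last device comes from linear prediction
(Vovk, 2001; Forster and Warmuth, 2002).
\item For $s\le1$, an $s$-H\"older map from a subset of one Hilbert space into
another extends to the whole space with the same constant (Kirszbraun's theorem;
see Minty, 1970). Projecting onto a ball also preserves a bound on its size.
So for the H\"older norm of order $s\le1$ on a subset of a Hilbert space,
\begin{equation}\label{eq:K}
\cK=\{K\succeq0:\ K_{kk}\le C^2,\ \ K_{kk}+K_{ll}-2K_{kl}\le C^2d(X_k,X_l)^{2s}\}.
\end{equation}
The estimator then uses only pairwise distances, and $\cX$ need not be known.
Similar constraints appear in maximum variance unfolding (Weinberger and Saul, 2006).
\end{enumerate}

\subsection{Loss Function and Tuning of Parameters}\label{sec:tune}

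The loss is $L(\widehat f,f)=\|\widehat f-f\|^2$, where
$\|g\|^2=\iint g^2\,dz\,dP$.

Suppose that the smoothness is unknown, and fix a sequence of specifications
$(\cQ,\beta,C,Q)$. Hold out $n'=\lceil n/\log n\rceil$ pairs $(Z',X')$, and
compute (\ref{eq:est}) from the rest for each of the first $n$ specifications.
For every $x$, project each estimate onto the ball of radius $\log n$ around $1$
in $L^2[0,1]$. Call the results $\widehat f_k$ and their cutoffs $I_k$. The
\emph{tuned estimator} is the $\widehat f_k$ that minimizes
\[
\frac1{n'}\sum_{(Z',X')}\Big\{\int\widehat f_k(z|X')^2dz-2\widehat f_k(Z'|X')\Big\}
+\mathrm{pen}_k,\qquad \mathrm{pen}_k=\frac{\sqrt{I_k}\,\log^4n}{n'} .
\]

\subsection{Normalization and Computational Cost}

Projecting $\widehat f(\cdot|x)$ onto the densities in $L^2[0,1]$ cannot increase
the loss, so our bounds also hold for a bona fide density. With the constraints
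(\ref{eq:K}), problem (\ref{eq:program}) is a semidefinite program whose size is
polynomial in $n$ and free of the ambient dimension. It must be solved for each
query, which is far slower than using a fixed kernel. We make no computational
claim for general $\cQ$.

\section{Theory}\label{sec:theory}

Let $\cF(P)$ be the set of $f$ that are densities for $P$-almost every $x$ and
satisfy the next two assumptions.

\begin{Assumption}[Smoothness in $z$]\label{as:z}
$\sum_ia_i^2\|\theta_i\|_P^2\le Q^2$.
\end{Assumption}
\begin{Assumption}[Smoothness in $x$]\label{as:x}
The list $\theta=(\theta_i)_{i\ge1}$ satisfies $\|\theta\|_*\le C$.
\end{Assumption}

Our benchmark is
$\mathfrak M_n(P)=\inf_{\widetilde f}\sup_{f\in\cF(P)}\E L(\widetilde f,f)$. The
infimum is over all estimators, linear or not, \emph{including those that know $P$}.

To describe it, let $F=(F_1,\dots,F_I)$ consist of $I$ finite lists, and write
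$aF=(a_iF_i)_i$. Call $F$ \emph{feasible for $\nu$} if $\|F\|_*\le C$ and
$\|aF\|_\nu\le Q$. The population version of (\ref{eq:program}) is
\[
\cR_N(\nu)=\sup_{F\text{ feasible for }\nu}V_\nu(F),\qquad
V_\nu(F)=\sum_i\tr\varphi\big(\Sigma_\nu(F_i)\big),\qquad
\Sigma_\nu(F_i)=\int F_iF_i^\top d\nu .
\]
The remaining assumptions do not involve $f$. We write $P_N$ for the empirical
measure of $N$ independent draws from $P$, and $\|\cdot\|_N$ for $\|\cdot\|_{P_N}$.

\begin{Assumption}[Finite intrinsic dimension]\label{as:dim}
$\cX$ is compact. For some $c,p,\alpha>0$ it can be covered by $ch^{-p}$ balls of
radius $h$ for each $h\le1$, and $|g(x)-g(y)|\le c\,d(x,y)^\alpha\|g\|_*$ for
$g\in\mathcal D$.
\end{Assumption}

\begin{Assumption}[Subexponentially many constraints suffice]\label{as:few}
For every $k_0$ there are finite sets $\cQ_N$ of nonnegative quadratic forms on
$\mathcal D$, with $\log|\cQ_N|\le N^{o(1)}$, such that the following hold for
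large $N$ and every finite list $F$.
(a) $q(F)\le\|F\|_*^2$ for $q\in\cQ_N$.
(b) If $\|F\|_*\le N^{k_0}$ and $\max_{q\in\cQ_N}q(F)\le1$, then some list $F'$ of
the same length has $\|F'\|_*\le1+1/N$ and $\sup_x|F(x)-F'(x)|\le N^{-2}$.
\end{Assumption}

\begin{Assumption}[The sample resolves the class]\label{as:res}
There are $\delta_N\to0$ such that, with probability $1-O(1/N)$, all finite
lists $F$ satisfy
$\big|\|F\|_N^2-\|F\|_P^2\big|\le\delta_N\{\|F\|_P^2+\cR_N(P)\|F\|_*^2\}$.
\end{Assumption}

\noindent The values of $p$ and $\alpha$ do not enter the conclusion. For H\"older
classes, Theorem~\ref{thm:holder} verifies all three assumptions for every $P$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:dim}--\ref{as:res}, the estimator (\ref{eq:est}), computed
without unlabeled data, satisfies
\[
\sup_{f\in\cF(P)}\E L(\widehat f,f)=(1+o(1))\,\mathfrak M_n(P)=(1+o(1))\,\cR_N(P).
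\]
The tuned estimator satisfies the same relation for every specification in its
sequence for which these assumptions hold.
\end{thm}

Thus neither nonlinear methods nor unlimited unlabeled data can reduce the
worst-case risk of the series estimator by any fixed percentage.

Assumption~\ref{as:z} follows from the smoothness condition in $z$ of Izbicki and
Lee. In $x$ they require only a square integrable gradient, which
Assumptions~\ref{as:x} and~\ref{as:dim} do not cover. To handle it, we use in
(\ref{eq:program}) the set
\begin{equation}\label{eq:KS}
\cK=\Big\{K\succeq0:\ K_{kk}+K_{ll}-2K_{kl}\le d(X_k,X_l)^2(g_k+g_l)
\text{ for some }g_k\ge0,\ \textstyle\sum_kg_k\le NC^2\Big\}.
\end{equation}
Let $\mathcal N(h)$ be the least number of sets of diameter at most $h$ that cover $\supp P$.

\begin{thm}\label{thm:sobolev}
Let $f$ satisfy Assumption~\ref{as:z}. Suppose that, for some $g\ge0$ with
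$\int g\,dP\le C^2$,
\begin{equation}\label{eq:haj}
\int\{f(z|x)-f(z|y)\}^2dz\le d(x,y)^2\{g(x)+g(y)\}\qquad P\otimes P\text{-a.e.}
\end{equation}
Then for $n\ge2$ the estimator based on (\ref{eq:KS}) satisfies
\[
\E L(\widehat f,f)\le6\inf_{h>0,\,k\in\mathbb N}
\Big\{C^2h^2+\frac{Q^2}{k^{2\beta}}+\frac{2k\,\mathcal N(h)}n\Big\}
+2Q^2n^{-\frac{2\beta}{2\beta+1}} .
\]
If $\mathcal N(h)=O(h^{-p})$, this bound is at most of the order (\ref{eq:rate}).
\end{thm}

Theorem~\ref{thm:sobolev} applies in the setting of Izbicki and Lee. Take a smooth,
compact, connected submanifold and a density bounded away from zero and infinity.
Their gradient condition then says that $\iint|\nabla_xf|^2dP\,dz<\infty$. For
$u\in H^1$ and almost all $x,y$, one has
$|u(x)-u(y)|\le c|x-y|\{\mathcal M|\nabla u|(x)+\mathcal M|\nabla u|(y)\}$, where
$\mathcal M$ is the Hardy--Littlewood maximal operator (Haj\l asz, 1996). Apply
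this to $u=f(z|\cdot)$, square, and integrate in $z$. Since $\mathcal M$ is
bounded on $L^2$, we obtain (\ref{eq:haj}) with an integrable $g$.

\section{Examples}\label{sec:examples}

\subsection{Arbitrary Covariate Distributions}

A metric space is \emph{doubling} if every ball can be covered by a bounded
number of balls of half its radius. Examples are compact manifolds, finite unions
of them with different dimensions, and self-similar fractals.

\begin{thm}\label{thm:holder}
Let $\|\cdot\|_*$ be the H\"older norm of order $s$. Suppose that either
(a) $s\le1$ and $\cX$ is a compact doubling subset of a Hilbert space, or
(b) $s>1$ and $\cX=[0,1]^d$.
Then Assumptions \ref{as:dim}--\ref{as:res}, and hence the conclusions of
Theorem~\ref{thm:main}, hold for every Borel probability measure $P$ on $\cX$.
\end{thm}

The distribution may have atoms or singular parts, and its minimax risk need not
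behave like a power of $n$. In case (a), the error terms in the proof depend on
$(\cX,P)$ only through the diameter, the doubling constant, and a lower bound on
$h\mapsto\inf_{x\in\supp P}P(B(x,h))$. The ambient dimension may therefore be
infinite, or grow with $n$ at any speed.

\subsection{Data on a Manifold}

\begin{thm}\label{thm:manifold}
Let $\cX$ be a compact $C^1$ submanifold of $\mathbb R^d$ of dimension $p\ge1$, and
use the H\"older norm of order $1$. Let $P$ have a continuous density $\varrho\ge0$
with respect to volume. Put $D=p+1/\beta$ and
\[
\mathcal V=\Big(\int_\cX\varrho^{\frac p{p+2}}\,d\mathrm{vol}\Big)^{\frac{p+2}2},\qquad
b_{p,\beta}=\frac{2\,\Gamma(1+\frac1{2\beta})}{(4\pi)^{p/2}(D+1)(D+2)\,\Gamma(1+\frac D2)} .
\]
Then $\mathfrak M_n(P)$ and $\sup_{f\in\cF(P)}\E L(\widehat f,f)$ both equal
\[
(1+o(1))\,(D+2)\left(\frac{b_{p,\beta}\,C^p\,(\beta Q^2)^{1/(2\beta)}\,\mathcal V}{n}
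\right)^{\frac{2\beta}{2\beta+1+\beta p}} .
\]
\end{thm}

The estimator is given none of $\cX$, $p$ and $\varrho$. The quantity $\mathcal V$
is an effective volume. It equals $\mathrm{vol}(\cX)$ for uniform covariates and is
smaller otherwise. The same integral governs optimal vector quantization (Zador,
1982). For instance, with uniform covariates on a unit circle in any $\mathbb R^d$
and $\beta=1$, the minimax risk is $(1+o(1))\sqrt{4\pi CQ/(3n)}$.

\section{Conclusions}\label{sec:concl}

The single tensor product was introduced to make series estimation computable in
high dimensions. With a suitable kernel, it also costs nothing to first order in
minimax risk, even when the class is far from an ellipsoid and $P$ is unknown and
irregular. Three questions remain. We have not determined how much a Gaussian
kernel loses against the learned one. Under (\ref{eq:haj}) we obtain the rate but
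not the constant. Finally, it would be useful to solve (\ref{eq:program}) once for
all queries.

\appendix
\section{Proofs}

The letter $c$ denotes positive constants that do not depend on $N$ or $f$, and
$c_\eps$ may also depend on $\eps$. Limits are taken as $N\to\infty$ with
$\eps\in(0,1/10)$ fixed. We write $R=\cR_N(P)$. For Bernstein's inequality, Gaussian
concentration and Dudley's bound, see Boucheron, Lugosi and Massart (2013).

\subsection{The Convex Program}

For a finite list $F$, the matrix $\Sigma_\nu(F)$ has the same nonzero eigenvalues
as the operator on $L^2(\nu)$ with kernel $F(x)\cdot F(y)$. Completing the square gives
\begin{equation}\label{eq:var}
\tr\varphi(\Sigma_\nu(F))=\min_M\big\{\|(1-M)F\|_\nu^2+\|M\|_{\rm HS}^2/N\big\}.
\end{equation}
Here $M$ may range over matrices that mix the entries of $F$, or over operators on
$L^2(\nu)$ applied to each entry. In both cases the minimizer has the form
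$N\Sigma(1+N\Sigma)^{-1}$, so $0\preceq M\preceq1$. The functional $V_\nu(F)$ is
increasing in $\nu$ and concave in the kernels of the $F_i$. Also,
$V_\nu(F)\le\|F\|_\nu^2$, and $V_\nu(\kappa F)\le\kappa^2V_\nu(F)$ for $\kappa\ge1$.
A linear pointwise bound such as the one in Assumption~\ref{as:dim} extends to
lists, by applying it to $e\cdot F$ for unit vectors $e$.

Call $\cK$ \emph{solid} if $0\preceq K'\preceq K\in\cK$ implies $K'\in\cK$. The set
(\ref{eq:KS}) is closed, convex and solid.

\begin{lemma}\label{lem:basic}
The set $\cK$ of Sec.~\ref{sec:method} is convex and solid, and
$\widehat R\le\cR_N(P_N)$. Under Assumption~\ref{as:dim}, every probability measure
$\nu$ satisfies $c^{-1}N^{-2\beta/(2\beta+1)}\le\cR_N(\nu)\le cN^{-1/c}$.
\end{lemma}
\begin{proof}
Concatenating $\sqrt t\,F$ and $\sqrt{1-t}\,F'$ proves convexity. Let $K\in\cK$, and
let $K_0$ be in the relative interior of $\cK$. Then $(1-\eps)K+\eps K_0$ is in the
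relative interior, so it is the Gram matrix of a list $\Phi$ with $\|\Phi\|_*\le C$.
If vectors $v_k$ have Gram matrix $\preceq(1-\eps)K$, then $\Phi(X_k)\mapsto v_k$
extends to a linear contraction $M$. The list $M\Phi$ interpolates the $v_k$ and has
norm at most $C$. Letting $\eps\to0$ proves solidity. Taking for $v_k$ the
concatenation of vectors with Gram matrices $(1-\eps)NG_i$ gives
$\cR_N(P_N)\ge(1-\eps)\widehat R$.

For the lower bound on $\cR_N$, let $F_i$ be a small constant times $N^{-1/2}$ for
$i\le N^{1/(2\beta+1)}$. For the upper bound, use (\ref{eq:var}), with $M$ averaging
over cells of diameter at most $2h$ for $i\le m$ and $M=0$ for $i>m$. This gives
$\cR_N(\nu)\le ch^{2\alpha}+cmh^{-p}/N+Q^2a_{m+1}^{-2}$. Take $m$ and $1/h$ to be
small powers of $N$.
\end{proof}

\begin{lemma}\label{lem:program}
For either choice of $\cK$, problem (\ref{eq:program}) has a unique solution, and each
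$\widehat\psi_j$ is an eigenvector of each $G_i$. There are $u_j\ge0$ and
$0\le\mu\le\widehat R/Q^2$ such that
$w_{ij}=\big(1-\sqrt{u_j+\mu a_i^2}\,\big)_+$.
\end{lemma}
\begin{proof}
The feasible set is compact and convex, and $G\mapsto\tr\varphi(G)$ is strictly
concave. The reflection along $\widehat\psi_j$ commutes with $\widehat K$, so
conjugating all the $G_i$ by it preserves feasibility and the value. By uniqueness
it commutes with each $G_i$, and so $\widehat\psi_j$ is an eigenvector of $G_i$.

By solidity, $(\widehat\sigma_{ij}^2)$ maximizes $\sum\varphi(y_{ij})$ subject to
$y_{ij}\ge0$, $\sum_iy_{ij}\le\sum_i\widehat\sigma_{ij}^2$ and
$\sum a_i^2y_{ij}\le Q^2$. Since $\varphi'(\widehat\sigma_{ij}^2)=(1-w_{ij})^2$, the
Kuhn--Tucker conditions give the formula for $w_{ij}$. They also give
$\mu Q^2=\mu\sum a_i^2\widehat\sigma_{ij}^2\le\sum(1-w_{ij})^2\widehat\sigma_{ij}^2\le\widehat R$.
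\end{proof}

By uniqueness, the solution is equivariant under permutations of the design. It is
measurable because the feasible set has a closed graph as a function of the design.
Put $A_i=NG_i(1+NG_i)^{-1}$ for $i\le I$ and $A_i=0$ otherwise, and define
\[
B=\sum_i\|(1-A_i)\theta_i\|_N^2,\qquad U=\frac1N\sum_i\|A_i\|_{\rm HS}^2,\qquad
H=\frac1N\sum_{i,k}A_i(k,k)^2\theta_i(X_k)^2 .
\]

\begin{lemma}\label{lem:risk}
Let $X_N\sim P$ be independent of the data.
\begin{enumerate}
\item[(a)] $H\le U\le\widehat R$ and $\E L(\widehat f,f)\le\E[B+U+2\sqrt{BH}\,]$.
\item[(b)] Let $m\le I$ and $\kappa\ge1$. If $F=(\theta_1,\dots,\theta_m)/\kappa$ has
its Gram matrix in $\cK$ and $\|aF\|_N\le Q$, then
$B+U\le\kappa^2\widehat R+\sum_{i>m}\|\theta_i\|_N^2$.
\item[(c)] If $\sup_x|\theta(x)|\le C$, then
$H\le C^2\widehat R\,(1/k+a_k\widehat R^{1/2}/Q)$ for every $k\le I$.
\end{enumerate}
\end{lemma}
\begin{proof}
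(a) We have $NU=\sum w_{ij}^2\le\sum w_{ij}=N\widehat R$. Draw a response $Z_N$ at
$X_N$. By exchangeability,
\[
\E L(\widehat f,f)=\E\,\frac1N\sum_{k,i}\Big\{\sum_{l\ne k}A_i(k,l)\phi_i(Z_l)-\theta_i(X_k)\Big\}^2 .
\]
Given the design, the term in braces has mean
$-[(1-A_i)\theta_i](X_k)-A_i(k,k)\theta_i(X_k)$. The squared means therefore
contribute at most $(\sqrt B+\sqrt H)^2$. Now $A_{2j-1}=A_{2j}$ and
$\phi_{2j-1}^2+\phi_{2j}^2=2$, and hence $\theta_{2j-1}^2+\theta_{2j}^2\le2$. So the
variances contribute at most $U-N^{-1}\sum_{i,k}A_i(k,k)^2$, which lies in $[0,U-H]$.

(b) The gradient of the objective at the solution is $((1-A_i)^2)_i$. Compare with
the feasible point whose $i$th matrix is $[\theta_i(X_k)\theta_i(X_l)]/(N\kappa^2)$ for
$i\le m$ and zero otherwise. First-order optimality gives
\[
\kappa^{-2}\sum_{i\le m}\|(1-A_i)\theta_i\|_N^2\le\sum_i\tr[(1-A_i)^2G_i]=\widehat R-U .
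\]
For $i>m$, use $0\preceq A_i\preceq1$.

(c) By Lemma~\ref{lem:program}, $w_{ij}$ is nonincreasing in $i$. Hence
$A_i(l,l)\le A_1(l,l)$ and $H\le C^2\sum_jw_{1j}^2/N$. Also
$w_{1j}\le w_{kj}+\sqrt\mu\,a_k$. Therefore
\[
\sum_jw_{1j}^2\le\sum_jw_{kj}+\sqrt\mu\,a_k\sum_jw_{1j}\le N\widehat R\,(1/k+\sqrt\mu\,a_k).\qedhere
\]
\end{proof}

\subsection{Upper Bounds}

\noindent{\bf The upper bound in Theorem~\ref{thm:main}.}
Let $m$ be the number of indices with $a_i^2\le Q^2/(\eps R)$. By
Lemma~\ref{lem:basic}, $m\le I$ for large $N$. Work on the event in
Assumption~\ref{as:res}. If $F=(F_1,\dots,F_m)$ has $\|F\|_*\le C$, then
$R\|aF\|_*^2\le C^2Q^2/\eps$, and so
\begin{equation}\label{eq:zcost}
\big|\|aF\|_N^2-\|aF\|_P^2\big|\le\delta_N\big(\|aF\|_P^2+C^2Q^2/\eps\big).
\end{equation}
Let $M_i$ be the matrix that attains (\ref{eq:var}) for $F_i$ and $P$. The list
$((1-M_i)F_i)_i$ has $\|\cdot\|_*$-norm at most $C$. Applying
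Assumption~\ref{as:res} to it gives
\begin{equation}\label{eq:Vcomp}
V_{P_N}(F)\le(1+\delta_N)V_P(F)+\delta_NC^2R .
\end{equation}
Take any $F$ that is feasible for $P_N$. Deleting the $F_i$ with $i>m$ lowers
$V_{P_N}$ by at most $\eps R$. By (\ref{eq:zcost}), what remains is feasible for $P$
after division by a deterministic factor $1+o(1)$. So (\ref{eq:Vcomp}) yields
$\widehat R\le(1+\eps+o(1))R$.

By (\ref{eq:zcost}) again, Lemma~\ref{lem:risk}(b) applies with $\kappa=1+o(1)$,
uniformly over $\cF(P)$. Moreover $\E\sum_{i>m}\|\theta_i\|_N^2\le\eps R$. The
complement of our event has probability $O(1/N)=o(R)$, and $B$, $U$ and $\widehat R$
never exceed $C^2$. Hence $\E(B+U)\le(1+2\eps+o(1))R$ and $\E\widehat R=O(R)$. Since
$\widehat R\le cN^{-1/c}$, Lemma~\ref{lem:risk}(c) with $k=\lceil\log N\rceil$ gives
$\E H=o(R)$. Lemma~\ref{lem:risk}(a) and the Cauchy--Schwarz inequality now show
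that $\sup_f\E L(\widehat f,f)\le(1+2\eps+o(1))R$. \qed

\medskip\noindent{\bf The tuned estimator.}
Let $*$ be the index of the specification under study, and put
$L_k=L(\widehat f_k,f)$. For large $n$ the projection does not increase $L_*$. Since
$\cR_{N-n'}(P)\le RN/(N-n')$, we have $\E L_*\le(1+o(1))R$.

Condition on the training data. Let $\Delta=\widehat f_k-\widehat f_*$ and
$J=\max(I_k,I_*)$. For each $x$, the norms in $z$ satisfy
$\|\Delta\|_\infty\le\sqrt J\|\Delta\|_2$ and
$\int\Delta^2f\,dz\le\|f\|_2\|\Delta\|_\infty\|\Delta\|_2\le c\sqrt J\|\Delta\|_2^2$.
The difference between the validation terms of $\widehat f_k$ and $\widehat f_*$ has
mean $L_k-L_*$. By these bounds, it has absolute value at most $c\sqrt J\log^2n$ and
second moment at most $c\sqrt J(L_k+L_*)\log^2n$. By Bernstein's inequality, with
probability $1-O(n^{-2})$, for all $k\le n$ its average is within
\[
\eps(L_k+L_*)+c_\eps\sqrt J\,(\log n)^3/n'\le\eps(L_k+L_*)+\mathrm{pen}_k+\mathrm{pen}_*
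\]
of its mean. The selected index then satisfies
$(1-\eps)L_k\le(1+\eps)L_*+2\,\mathrm{pen}_*$. Finally, $\mathrm{pen}_*=o(R)$ by
Lemma~\ref{lem:basic}, and all losses are $O(\log^2n)$ on the exceptional event. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:sobolev}.}
Split the design into at most $\mathcal N(h)$ groups $S$ of diameter at most $h$, and
let $M$ average within groups. Then
\[
\tr[(1-M)\widehat K]=\sum_S\frac1{2|S|}\sum_{l,l'\in S}
(\widehat K_{ll}+\widehat K_{l'l'}-2\widehat K_{ll'})\le NC^2h^2 .
\]
Use this $M$ in (\ref{eq:var}) for $i\le2k$, and use $0$ for $i>2k$. This gives
$\widehat R\le C^2h^2+2k\mathcal N(h)/N+Q^2k^{-2\beta}$. Almost surely,
Lemma~\ref{lem:risk}(b) applies with $m=I$ and
$\kappa^2=\max\{1,\int g\,dP_N/C^2,\|a\theta\|_N^2/Q^2\}$, and $\E\kappa^2\le3$. By
Lemma~\ref{lem:risk}(a),
$\E L\le2\E(B+U)\le2\E[\kappa^2\widehat R]+2Q^2a_{I+1}^{-2}$, which gives the bound.
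For the rate, take $h^2\asymp k^{-2\beta}$ of the order (\ref{eq:rate}). \qed

\subsection{The Lower Bound in Theorem~\ref{thm:main}}

We identify a function of $(z,x)$ that has mean zero in $z$ with its list of Fourier
coefficients. By Assumption~\ref{as:dim}, we can choose $k_0$ so that, for large $N$,
$\cX$ splits into at most $N^{k_0-3}$ cells on which every feasible $F$ varies by at
most $1/N$. Take $\cQ_N$ from Assumption~\ref{as:few}, and let
$b=\lceil\log N\cdot\log(2+|\cQ_N|)\rceil=N^{o(1)}$.

\medskip\noindent\emph{Step 1: spreading a near-maximizer over frequencies.}
We construct $F=(F_1,\dots,F_m)$ with $m\le c_\eps R^{-1/(2\beta)}$ and at most
$N^{k_0}$ entries in all. It has the form $F_i=(\sigma_{ij}\psi_{ij})_j$, with
$(\psi_{ij})_j$ orthonormal in $L^2(P)$, and satisfies
\begin{gather}
\|F\|_*\le(1-\eps)C,\qquad\|aF\|_P\le(1-\eps)Q,\qquad\|F_i\|_*^2\le C^2/b,\label{eq:F1}\\
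0<\sigma_{ij}^2\le\frac1{\eps N},\qquad\sum\sigma_{ij}^2\le c_\eps R,\qquad
\sum\varphi(\sigma_{ij}^2)\ge(1-c\eps)R.\label{eq:F2}
\end{gather}
Start from a feasible $F$ with $V_P(F)\ge(1-\eps)R$. Delete the $F_i$ with
$a_i^2>Q^2/(\eps R)$, which costs at most $\eps R$. Project each remaining $F_i$ onto
the leading $N^{k_0-3}$ eigenvectors of $\Sigma_P(F_i)$. By the choice of $k_0$, the
discarded eigenvalues sum to at most $N^{-2}$. Next apply the contraction that lowers
every eigenvalue above $1/(\eps N)$ to that level. This divides $V_P$ by at most
$1+\eps$, and now $\|F\|_P^2\le(1+1/\eps)V_P(F)\le c_\eps R$.

Pad with empty lists so that the number $m$ of indices is a multiple of $b$, and
group the indices into consecutive blocks of length $b$. Replace each $F_i$ by
$b^{-1/2}$ times the concatenation of the lists in its block. This preserves $\|F\|_*$
and $\|F\|_P$, and gives $\|F_i\|_*^2\le C^2/b$. It averages the kernels within a
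block, so $V_P$ does not decrease and the eigenvalue bound persists. Within a block,
$a_i^2\le(1+\eps)a_{i'}^2+c_\eps b^{2\beta}$. Since $b^{2\beta}R\to0$, we get
$\|aF\|_P^2\le(1+\eps)Q^2+o(1)$. Finally, multiply by $1-2\eps$, rotate each $F_i$ to
diagonalize $\Sigma_P(F_i)$, and drop the entries of $L^2(P)$-norm zero.

\medskip\noindent\emph{Step 2: a Gaussian draw meets all the constraints.}
Let the $\xi_{ij}$ be independent standard normal variables, and put
\[
W(z,x)=\sum_{i,j}\xi_{ij}\sigma_{ij}\psi_{ij}(x)\phi_i(z).
\]
For $q\in\cQ_N$, the map $\xi\mapsto q(W)^{1/2}$ is a seminorm. By (\ref{eq:F1}), it
has mean at most $(1-\eps)C$ and Lipschitz constant at most $C/\sqrt b$. By Gaussian
concentration,
\[
\Pr\Big\{\max_{q\in\cQ_N}q(W)^{1/2}>(1-\eps/2)C\Big\}\le|\cQ_N|\,e^{-b\eps^2/8}\to0 .
\]
Also $\|W\|_*\le C|\xi|=o_P(N^{k_0})$. By Assumption~\ref{as:few}, with probability
tending to one there is a list $W'$ of length $m$ with
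\begin{equation}\label{eq:Wprime}
\|W'\|_*\le C,\qquad\sup_x\|W'(\cdot,x)-W(\cdot,x)\|_2\le CN^{-2}.
\end{equation}
The variances of $\|aW\|_P^2=\sum a_i^2\sigma_{ij}^2\xi_{ij}^2$ and of $\|W\|^2/R$ are
at most $c_\eps/(NR)\to0$. So, with probability tending to one,
\begin{equation}\label{eq:Wz}
\|aW\|_P\le(1-\eps/2)Q,\qquad\|W\|^2\le c_\eps R .
\end{equation}

\noindent\emph{Step 3: making it a density.}
Let $v=\sup_{x\in\supp P}|F(x)|^2$. The lists $F$ are equicontinuous and
$\|F\|_P\to0$. By compactness, $\inf_{x\in\supp P}P(B(x,h))>0$ for each $h>0$. Hence
$v\to0$. We have no rate for this convergence, so we cannot assume that $1+W\ge0$.
We use a cutoff that depends on $z$ alone, since it cannot harm smoothness in $x$.

Take a smooth partition of unity $\omega_1,\dots,\omega_m$ on $\mathbb R/\mathbb Z$,
with $\omega_k$ supported in an arc $T_k$ of length $2/m$ and
$\sum_k|\omega_k^{(u)}|\le c_um^u$ for each $u$. Let
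$Y_k=\sup_{T_k\times\supp P}|W|$, which is a $\sqrt{2v}$-Lipschitz function of $\xi$.
On this set $W$ has variance at most $2v$, and its increments have standard deviation
at most $c\{m|z-z'|+d(x,x')^\alpha\}$. Dudley's bound gives
\begin{equation}\label{eq:dudley}
\max_k\E Y_k\le\sqrt{2v}+c\int_0^{c\sqrt v}\sqrt{\log(c/t)}\,dt\to0 .
\end{equation}
Let $\Pi_0$ subtract the mean in $z$, and define
\[
\chi(z)=\sum_k\omega_k(z)\min\{1,(2-2Y_k/\eps)_+\},\qquad
f_\xi=1+\Pi_0(\chi W),\qquad f'_\xi=1+\Pi_0(\chi W').
\]
Then $0\le\chi\le1$, and $|\chi W|\le\eps$ for $x\in\supp P$. So, for every $\xi$,
$f_\xi$ is a conditional density that is at least $1-2\eps$ on $\supp P$.

For each integer $u\ge0$, (\ref{eq:dudley}) gives
$\E|\partial_z^u(1-\chi)|^4\le c_um^{4u}\max_k\Pr(Y_k>\eps/2)=o(m^{4u})$, uniformly in
$z$. The variable $\partial_z^uW(z,x)$ is Gaussian with variance at most
$c_um^{2u}|F(x)|^2$. By the Leibniz rule and Cauchy--Schwarz,
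$\E\|\partial_z^u\{(1-\chi)W\}\|^2=o(m^{2u}R)$. Use this with $u=0$ and with an
integer $u\ge\beta$, together with $k^{2\beta}\le m^{2\beta}\{1+(k/m)^{2u}\}$. We obtain
\begin{equation}\label{eq:close}
\E\|f_\xi-1-W\|^2=o(R),\qquad\E\|a(f_\xi-1-W)\|_P^2=o(m^{2\beta}R)=o(1).
\end{equation}
The map $g\mapsto\Pi_0(\chi g)$ is a contraction of $L^2[0,1]$ that does not depend on
$x$. Under (\ref{eq:Wprime}) we therefore have $\|f'_\xi-1\|_*\le C$. We also have
$\sup|f'_\xi-f_\xi|\le c\sqrt m\,N^{-2}\to0$ and, by the Leibniz rule,
$\|a(f'_\xi-f_\xi)\|_P\le cm^\beta N^{-2}\to0$. Combine these facts with (\ref{eq:Wz})
and (\ref{eq:close}). There is an event $\mathcal G$, of probability tending to one,
on which (\ref{eq:Wprime}) holds and $f'_\xi$ lies both in $\cF(P)$ and in the ball
$\mathcal B=\{g:\|g-1\|^2\le c_\eps R\}$.

\medskip\noindent\emph{Step 4: the Bayes risk.}
Let $\mathcal I_{ij}$ be the Fisher information for $\xi_{ij}$ in $n$ observations from
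$f_\xi$, averaged over $\xi$. Write $\partial_{ij}=\partial/\partial\xi_{ij}$. Since
$f_\xi\ge1-2\eps$,
\[
\mathcal I_{ij}\le\frac n{1-2\eps}\,\E\|\chi\sigma_{ij}\psi_{ij}\phi_i+W\partial_{ij}\chi\|^2
\le(1+c\eps)N\sigma_{ij}^2+e_{ij},
\]
where $e_{ij}=c_\eps N\,\E\|W\partial_{ij}\chi\|^2$. Almost everywhere,
$\sum(\partial_{ij}\chi)^2\le8v/\eps^2$. Hence $\sum e_{ij}\le c_\eps vNR=o(NR)$.

Let $\widetilde f$ be any estimator, and let $\bar f$ be its projection onto
$\mathcal B$. Every bounded statistic $T$ satisfies
$\E(T-\xi_{ij})^2\ge1/(1+\mathcal I_{ij})$. This is the van Trees inequality (Gill and
Levit, 1995). Indeed, the likelihood $p_\xi$ is bounded and locally Lipschitz in $\xi$,
so integration by parts gives
$\E[(T-\xi_{ij})(\partial_{ij}\log p_\xi-\xi_{ij})]=1$, and Cauchy--Schwarz applies.
The functions $\phi_i\psi_{ij}$ are orthonormal, so Bessel's inequality and
(\ref{eq:F2}) give
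\[
\E\|\bar f-1-W\|^2\ge\sum\frac{\sigma_{ij}^2}{1+\mathcal I_{ij}}
\ge\frac{\sum\varphi(\sigma_{ij}^2)}{1+c\eps}-\sum\sigma_{ij}^2e_{ij}
\ge(1-c\eps-o(1))R .
\]
By (\ref{eq:close}), the same lower bound holds for $\E\|\bar f-f_\xi\|^2$.

We have $\|f_\xi-1\|\le\|W\|$ and $\E\|W\|^4\le c_\eps R^2$, so the complement of
$\mathcal G$ contributes $o(R)$ to this expectation. For $\xi\in\mathcal G$, the laws of
the sample under $f_\xi$ and $f'_\xi$ differ by $O(1/N)$ in total variation. The risks
of $\bar f$ at these two densities therefore differ by $o(R)$, uniformly on
$\mathcal G$. Since $f'_\xi\in\mathcal B$, the risk of $\bar f$ at $f'_\xi$ is at most
that of $\widetilde f$. Thus $\mathfrak M_n(P)\ge(1-c\eps-o(1))R$. As $\eps$ is
arbitrary, this and the upper bound prove Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}

A compact doubling space has polynomial covering numbers, so
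Assumption~\ref{as:dim} holds with $\alpha=\min(s,1)$.

\medskip\noindent{\bf Assumption~\ref{as:few}.}
Let $\delta=N^{-k_1}$, with $k_1$ large in terms of $k_0$ and $s$. In case (a), let
$\cQ_N$ consist of the forms that involve only points of a $\delta$-net of polynomial
size. Extend $F$ from the net to a list $F'$ with $\|F'\|_*\le1$, as in Remark~2. Then
$|F-F'|\le(N^{k_0}+1)\delta^s\le N^{-2}$.

In case (b), let $\omega$ be a smooth density supported in the open cube, and put
$F_\delta(x)=\int F((1-\delta)x+\delta y)\,\omega(y)\,dy$. Then
$\|F_\delta\|_*\le\|F\|_*$. If $\|F\|_*\le N^{k_0}$, then $|F_\delta-F|\le N^{-2}$, and
the derivatives of $F_\delta$ up to order $r+2$ are bounded by a fixed power of $N$.
Each form in $\cQ$ is the square of a linear functional $\ell$. The vector
$\ell F_\delta$ is either $\partial^\gamma F_\delta(x)$ or
\[
t^{1+r-s}\int_0^1\partial_e\partial^\gamma F_\delta(x+\lambda te)\,d\lambda,
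\qquad t=|y-x|,\quad e=(y-x)/t .
\]
It is thus a H\"older function of the bounded parameter $(x,t,e)$, with a constant
polynomial in $N$. So there is a set of $N^{O(1)}$ functionals, not depending on $F$,
with $\|F_\delta\|_*\le\max_\ell|\ell F_\delta|+1/N$. Let $\cQ_N$ consist of the
corresponding forms $g\mapsto(\ell g_\delta)^2$, and take $F'=F_\delta$.

\medskip\noindent{\bf Assumption~\ref{as:res}.}
We use adaptive partitions in the manner of Birman and Solomyak (1967); see
Kesseb\"ohmer and Niemann (2021) for arbitrary measures. Let
$h_l=2^{-l}(1+\operatorname{diam}\cX)$ for $0\le l\le l_N=\lceil\log_2N/(2s)\rceil$,
and choose a maximal $h_l$-separated set at each level. Attach each point of $\cX$ to a
nearest point of level $l_N$, and each point of level $l+1$ to a nearest point of level
$l$. This defines nested Borel partitions $\mathcal C_l$, with $\mathcal C_0=\{\cX\}$.
A cell $E\in\mathcal C_l$ lies within $2h_l$ of its center $y_E$. By doubling, it has
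at most $\Lambda$ children, for a constant $\Lambda$. For $E\in\mathcal C_l$ and
$0<t\le1$, put
\[
e(E)=4^{-sl}P(E),\qquad S_l(t)=\sum_{E\in\mathcal C_l}\min\{e(E),t\},\qquad
S(t)=\max_lS_l(t).
\]

\noindent\emph{Step 1: $S$ decays polynomially.}
Let $t'=(4^s\Lambda)^{-k}t$. Summing over descendants gives
$S_{l+k}(t')\le4^{-sk}S_l(t)$. For $l<k$ we have $S_l(t')\le\Lambda^kt'=4^{-sk}S_0(t)$.
Hence, for some $\eta>0$ and all $m\ge1$,
\begin{equation}\label{eq:decay}
S(t/m)\le cm^{-\eta}S(t),\qquad t\le S(t)\le ct^\eta .
\end{equation}

\noindent\emph{Step 2: $R$ is much larger than $S(1/N)$.}
Let $m=\lceil N^\zeta\rceil$ and $t=m/N$, with $\zeta>0$ so small that $m\le I$ and
$m^{2\beta}t^\eta\le c$. Choose $l$ with $S_l(t)=S(t)$. For $E\in\mathcal C_l$ let
$g_E(x)=g_0(|x-y_E|^2/h_l^2)$, where $g_0$ is smooth, equal to $1$ on $[0,4]$, and zero
on $[9,\infty)$. Choose $0\le u_E\le2^{-sl}$ so that
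$\|u_Eg_E\|_P^2=\min\{e(E),t\}$, and let $\Phi=(u_Eg_E)_E$. The supports of the $g_E$
have bounded overlap. Therefore $\|\Phi\|_*\le c$ and
$\|\Sigma_P(\Phi)\|_{\rm op}\le ct$, while $\|\Phi\|_P^2=S(t)$.

For $i\le m$, let $F_i$ be a small constant times $m^{-1/2}\Phi$. Then $F$ is
feasible, because $m^{2\beta}S(t)\le c$. The eigenvalues of $\Sigma_P(F_i)$ are
$O(1/N)$, so $R\ge V_P(F)\ge S(t)/c$. By (\ref{eq:decay}),
\begin{equation}\label{eq:gap}
1/N\le S(1/N)\le cN^{-\zeta\eta}R .
\end{equation}

\noindent\emph{Step 3: comparing the norms.}
Starting from $\cX$, split a cell whenever $e(E)>1/N$. This stops by level $l_N$. With
$\bar S=\sum_lS_l(1/N)\le cS(1/N)\log N$, at most $N\bar S$ cells are split. So there
are at most $\Lambda N\bar S$ final cells, and their values $e(E)$ sum to at most
$\bar S$. On each final cell, let $\Pi F$ be the Taylor polynomial of $F$ at $y_E$ of
degree $\lceil s\rceil-1$, which is a constant in case (a). The entries of $\Pi F$ lie
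in a fixed space of dimension at most $cN\bar S$.

Let $\Psi$ list an $L^2(P)$-orthonormal basis of that space, modulo null functions.
The set $O=\{|\Psi|^2>N/\log^4N\}$ has $P(O)\le c\bar S\log^4N$. Put
$F^\circ=1_{O^c}\Pi F$, and let $\rho=c2^{-sl}+1_O$ on a final cell of level $l$. Then
$|F-\Pi F|$ and $|F-F^\circ|$ are both at most $\rho\|F\|_*$, and
$\|\rho\|_P^2\le c\bar S\log^4N$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. If i.i.d.\
vectors $y_k\in\mathbb R^J$ have $|y_k|^2\le\lambda$ and $\E y_ky_k^\top\preceq1$, then
for $\delta\le1$ the average of $N$ matrices $y_ky_k^\top$ is within $\delta$ of its
mean in operator norm, except with probability $2Je^{-N\delta^2/(3\lambda)}$. Apply it
to $1_{O^c}\Psi$ with $\delta=1/\log N$, and apply the scalar inequality to $\rho^2$.
With probability $1-O(1/N)$, for all $F$,
\[
\big|\|F^\circ\|_N^2-\|F^\circ\|_P^2\big|\le\delta\|\Pi F\|_P^2,\qquad
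\|\rho\|_N^2\le2\|\rho\|_P^2+N^{-1}\log^2N .
\]
On this event,
\[
\big|\|F\|_N-\|F\|_P\big|\le\sqrt\delta\,\|F\|_P+(\|\rho\|_N+2\|\rho\|_P)\|F\|_*
\le c\sqrt\delta\,\big(\|F\|_P+\sqrt R\,\|F\|_*\big),
\]
where the last step uses (\ref{eq:gap}). This gives Assumption~\ref{as:res} with
$\delta_N=c/\sqrt{\log N}$. \qed

\subsection{Proof of Theorem~\ref{thm:manifold}}

The manifold is doubling. By Theorem~\ref{thm:holder}(a), it suffices to prove that
$R\sim(D+2)r_N$, where
$r_N=\{b_{p,\beta}C^p(\beta Q^2)^{1/(2\beta)}\mathcal V/N\}^{2/(D+2)}$. Set
\[
\mu=\frac{r_N}{\beta Q^2},\qquad t=\frac{b_{p,\beta}\,\mu^{-1/(2\beta)}}N,
\qquad\text{so that}\quad r_N=(C^p\mathcal Vt)^{2/(p+2)} .
\]

\noindent\emph{Step 1: a flat cube.}
Let $\nu$ have constant density $\varrho_0>0$ on $[0,\ell]^p$. Put
\[
u=\Big(\frac t{C^2\varrho_0}\Big)^{2/(p+2)},\qquad
r_0=\ell^pu^{-p/2}t=uC^2\varrho_0\ell^p=(C^pt)^{2/(p+2)}\varrho_0^{p/(p+2)}\ell^p .
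\]
Let $\lambda$ range over the cosine frequencies $(\pi/\ell)\mathbb N_0^p$, or over the
periodic frequencies $(2\pi/\ell)\mathbb Z^p$. Put
$\tau_{i\lambda}=(u|\lambda|^2+\mu a_i^2)^{1/2}$ and
$\sigma_{i\lambda}^2=(1/\tau_{i\lambda}-1)_+/N$. Since $u,\mu\to0$, sums over
$(i,\lambda)$ are Riemann sums. For either lattice, Dirichlet's integral shows that the
number of pairs with $\tau_{i\lambda}\le y$ is asymptotic to $(D+1)(D+2)Nr_0y^D$. It
also shows that, in the limit, $u|\lambda|^2/\tau^2$ has mean $p/D$ on each level set
of $\tau$. Integrating in $y$ gives
\begin{equation}\label{eq:sums}
\begin{aligned}
\frac1N\sum(1-\tau_{i\lambda})_+^2&\sim2r_0,&
\sum\varphi(\sigma_{i\lambda}^2)&\sim(D+2)r_0,\\
u\sum|\lambda|^2\sigma_{i\lambda}^2&\sim pr_0,&
\mu\sum a_i^2\sigma_{i\lambda}^2&\sim r_0/\beta .
\end{aligned}
\end{equation}
Let $F$ be $C$-Lipschitz. Let $y_{i\lambda}$ be the squared length of the coefficient
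of $F_i$ at frequency $\lambda$ in the cosine basis of $L^2(\nu)$. Then
$\sum|\lambda|^2y_{i\lambda}=\int|\nabla F|^2d\nu\le pr_0/u$. Using diagonal operators
in (\ref{eq:var}) gives $V_\nu(F)\le\sum\varphi(y_{i\lambda})$. Since
$\varphi(y)\le\tau^2y+(1-\tau)_+^2/N$ for all $\tau\ge0$, we get
\begin{equation}\label{eq:cube}
V_\nu(F)-\mu\|aF\|_\nu^2\le(p+2+o(1))\,r_0 .
\end{equation}
For the converse, let $(\psi_\lambda)$ be the real periodic Fourier basis of
$L^2(\nu)$, and let $F_i$ list the functions $\sigma_{i\lambda}\psi_\lambda$ with
$\eps\le\tau_{i\lambda}<1$. Then $\sup|F|^2\le c_\eps r_0/(\varrho_0\ell^p)$. The
weights are invariant under permutations and sign changes of the coordinates of
$\lambda$, so
\[
|F(x)-F(y)|^2\le\frac{\sum\sigma_{i\lambda}^2\{\lambda\cdot(x-y)\}^2}{\varrho_0\ell^p}
=\frac{\sum|\lambda|^2\sigma_{i\lambda}^2}{p\varrho_0\ell^p}\,|x-y|^2
=(1+o(1))C^2|x-y|^2 .
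\]
By (\ref{eq:sums}), $V_\nu(F)\ge(1-c\eps-o(1))(D+2)r_0$ and
$\mu\|aF\|_\nu^2\le(1+o(1))r_0/\beta$.

\medskip\noindent\emph{Step 2: cutting the manifold.}
Choose finitely many disjoint compact pieces $\cX_1,\cX_2,\dots$ whose complement
$\cX_0$ has $P(\cX_0)\le\eps$. We require each piece to be the image of a cube under a
map that distorts distances by a factor of at most $1+\eps$. We also require $\varrho$
to be positive on each piece, and constant there up to the same factor. Let $P_k$ be
the restriction of $P$ to $\cX_k$. Step~1 applies to $P_k$, $k\ge1$, after $C$,
$\varrho_0$ and $\mu$ are changed by factors $1+O(\eps)$. By H\"older's inequality on
$\cX_0$, the corresponding values of $r_0$ sum to $(1+O(\eps'))r_N$, where
$\eps'=\eps^{p/(p+2)}$.

Let $F$ be feasible. Using block diagonal operators in (\ref{eq:var}) gives
\[
V_P(F)\le\mu Q^2+\sum_{k\ge0}\big\{V_{P_k}(F)-\mu\|aF\|_{P_k}^2\big\}.
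\]
In the term $k=0$, the indices with $\mu a_i^2\ge1$ contribute at most zero. For the
other $O(Nt)$ indices, average over cells of diameter $h=(t/\eps)^{1/(p+2)}$. This
bounds the term by $c(\eps h^2+th^{-p})\le c\eps'r_N$. Together with (\ref{eq:cube})
and $\mu Q^2=r_N/\beta$, this gives $R\le(D+2+c\eps'+o(1))r_N$.

For the lower bound, put the periodic lists of Step~1 on the pieces, using separate
entries for separate pieces. Set $F=0$ at points whose distance from all the pieces is
at least $\delta$. These sets are a fixed distance apart and
$\sup|F|^2\le c_\eps r_N\to0$, so $F$ is $(1+c\eps)C$-Lipschitz for large $N$. Extend
it to $\cX$ with the same two bounds, as in Remark~2.

Only indices with $\mu a_i^2<1$ occur. So the region filled in by the extension adds to
$\|aF\|_P^2$ at most $c_\eps r_N/\mu$ times its probability, and this is less than
$\eps$ for a small fixed $\delta$. Thus $\|aF\|_P^2\le(1+c\eps'+o(1))Q^2$. Since
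$\Sigma_P(F_i)$ dominates the block diagonal matrix $\sum_{k\ge1}\Sigma_{P_k}(F_i)$, we
also have $V_P(F)\ge(1-c\eps'-o(1))(D+2)r_N$. Dividing $F$ by $1+c\eps'$ makes it
feasible, and letting $\eps\to0$ completes the proof. \qed

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bilodeau, B., Foster, D.~J. and Roy, D.~M. (2023). Minimax rates for conditional density estimation via empirical entropy. \emph{Ann. Statist.} 51.

Birman, M.~S. and Solomyak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Donoho, D.~L., Liu, R.~C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.

Efromovich, S. (2007). Conditional density estimation in a regression setting. \emph{Ann. Statist.} 35.

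Forster, J. and Warmuth, M.~K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64.

Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Green, A., Balakrishnan, S. and Tibshirani, R.~J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

Haj\l asz, P. (1996). Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5.

Izbicki, R. and Lee, A.~B. (2016). Nonparametric conditional density estimation in a high-dimensional regression setting. \emph{J. Comput. Graph. Statist.} 25. arXiv:1604.00540.

Johnson, W.~B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46.

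Kesseb\"ohmer, M. and Niemann, A. (2021). Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. arXiv:2107.07932.

Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. \emph{Electron. J. Stat.} 16.

Minty, G.~J. (1970). On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.} 76.

Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.

Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

Tang, R., Lin, L. and Yang, Y. (2025). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. \emph{ICLR}.

Tang, R. and Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

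Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Vovk, V. (2001). Competitive on-line statistics. \emph{Int. Stat. Rev.} 69.

Weinberger, K.~Q. and Saul, L.~K. (2006). Unsupervised learning of image manifolds by semidefinite programming. \emph{Int. J. Comput. Vis.} 70.

Zador, P.~L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} 28.

}
\end{document}
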